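# A SHORT PROOF OF MURRAY'S DUALITY THEOREM FOR CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a direct proof of Murray's theorem on strong duality and the existence of optimal solutions for convex control problems with linear dynamics and mixed linear constraints. The hypotheses are his: a positivity condition on the control coefficients in the constraints, finiteness, growth and summability conditions on the cost, and a relative interior condition on the endpoints. Both halves of the theorem follow from one multiplier argument, applied once to the primal problem and once to the dual. Neither compactness in function spaces nor the duality theory for problems of Bolza is used.

## 1. Introduction

Murray [7, Theorem 3] gave conditions under which a convex control problem with mixed constraints and its dual have no duality gap and have optimal solutions with absolutely continuous states. His proof converts both problems into problems of Bolza by Rockafellar's equivalence theorem [11] and shows that the Hamiltonian is summable. It then invokes the main result of Rockafellar's forty-page paper [10], where most of the work is done.

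Here the theorem is proved in full, as Theorem 3, from textbook facts. We place the two problems in one class, so that only one half needs a proof. That proof rests on a single operation: replacing the control by a large constant on a set of small measure. This produces a strictly feasible trajectory with cost less than $+\infty$, handles the weakly attainable endpoints, and shows that the Hahn–Banach multiplier is a summable function. The equivalence theorem, the Hamiltonian, weak compactness and lower semicontinuity of integral functionals are not needed. The argument uses the form of the constraints, and we do not claim to reprove the more general theorem of [10].

Several ingredients have precedents. The endpoint value function, and the comparison of its domain with the weakly attainable set, go back to [10]. Obtaining a solution of one problem by bounding a value function of the other is a general principle of conjugate duality. Pennanen and Perkkiö [8] use it for arcs of bounded variation, relying on conjugates of integral functionals of measures. Hager and Mitter [5] treat convex control problems by separation under a Slater condition. The summability of multipliers for regular mixed constraints is familiar from the Dubovitskii–Milyutin theory (see the introduction of [3]), and the passage from a continuity property of an increasing convex functional to countable additivity is also standard [2]. The exponential control used below is a device from continuous linear programming [6]. What is offered here is the short route from these ideas to both halves of Murray's theorem.

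## 2. The two problems

Let $T=[t_0,t_1]$. The matrices $A,B,C,E$ and vectors $a,c,d$ are measurable and essentially bounded on $T$; we usually omit their argument $t$. The function $l$ on $\mathbf R^n\times\mathbf R^n$ is proper, convex and lower semicontinuous. The function $f$ is a normal integrand on $T\times\mathbf R^q$, with each $f(t,\cdot)$ proper and convex. Put

$$f^*(t,u^*)=\sup_u\{u^*u-f(t,u)\},\qquad m(p_0,p_1)=\sup_{x_0,x_1}\{p_0x_0-p_1x_1-l(x_0,x_1)\}.$$

The problems of [7] are

$$\text{(P)}\qquad \text{minimize}\quad \Psi_P=l(x(t_0),x(t_1))+\int_T[ax+f(t,u)]\,dt$$

$$\text{subject to}\quad \dot x=Ax+Bu+c,\qquad Cx+Eu+d\ge0,\qquad u\ge0,$$

and

$$\text{(D)}\qquad \text{minimize}\quad \Psi_D=m(p(t_0),p(t_1))+\int_T[pc+wd+f^*(t,u^*)]\,dt$$

$$\text{subject to}\quad \dot p=-pA-wC+a,\qquad u^*\ge pB+wE,\qquad w\ge0.$$

States are absolutely continuous, controls are Lebesgue measurable, and relations between functions of $t$ hold almost everywhere. Vector inequalities are componentwise, and $\mathbf 1$ denotes a vector of ones. An integral is $+\infty$ unless the positive part of its integrand is summable, and a sum is $+\infty$ if one of its terms is.

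## 3. A common form for the two problems

We shall see that (P) and (D) both have the form

$$\text{(Q)}\qquad \text{minimize}\quad l(x(t_0),x(t_1))+J(x,z),\qquad J(x,z)=\int_T[ax+F(t,z)]\,dt,$$

$$\text{subject to}\quad \dot x=Ax+Bz+c,\qquad s:=Cx+Ez+d\ge0.$$

Until the end of the proof of Theorem 2, the letters stand for arbitrary data of the kind described in §2, with $F$ in place of $f$. A *trajectory* is any pair $(x,z)$ satisfying the differential equation. Its *slack* is $s$, and it is *feasible* if $s\ge0$. With (Q) we associate

$$(\mathrm Q^*)\qquad \text{minimize}\quad m(p(t_0),p(t_1))+J_*(p,w),\qquad J_*(p,w)=\int_T[pc+wd+F^*(t,pB+wE)]\,dt,$$

$$\text{subject to}\quad \dot p=-pA-wC+a,\qquad w\ge0.$$

The two differential equations give

$$\frac{d}{dt}(px)+ws=ax+(pB+wE)z+pc+wd. \tag{1}$$

**THEOREM 1** (Weak duality). $\inf(\mathrm Q)\ge-\inf(\mathrm Q^*)$.

PROOF. Take feasible $(x,z)$ and $(p,w)$ with costs less than $+\infty$. By (1), the definition of $F^*$ and $ws\ge0$, the two integrands have sum at least $d(px)/dt$. Hence both are summable, and $J+J_*\ge p(t_1)x(t_1)-p(t_0)x(t_0)$. Now add $l+m\ge p(t_0)x(t_0)-p(t_1)x(t_1)$. *Q.E.D.*

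## 4. Strong duality and optimal solutions

Apart from elementary properties of convex sets, conjugates and normal integrands, we use Gronwall's inequality, the Radon–Nikodym theorem and the following four facts.

**(i) Subgradients** [4, Chapter I, Lemma 2.1 and Proposition 5.2]. If a convex function $h$ on a normed space is finite at $0$ and bounded above near $0$, there is a continuous linear functional $\lambda$ with $h(y)\ge h(0)+\lambda(y)$ for all $y$. When the space is ordered and $h$ is nondecreasing, taking $y\le0$ shows that $\lambda\ge0$.

**(ii) Fenchel's theorem** [9, Theorem 31.1]. If $g_1,g_2$ are proper convex functions on a Euclidean space and the relative interiors $\operatorname{ri}\operatorname{dom}g_1$ and $\operatorname{ri}\operatorname{dom}g_2$ meet, then $\inf(g_1+g_2)=\max_\eta\{-g_1^*(\eta)-g_2^*(-\eta)\}$.

**(iii) Pointwise minimization** [12, Theorem 14.60]. If $G$ is a normal integrand and $\int_TG(t,z(t))\,dt<+\infty$ for some $z\in L^\infty$, then

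$$\inf_{z\in L^\infty}\int_TG(t,z(t))\,dt=\int_T\inf_\zeta G(t,\zeta)\,dt.$$

**(iv) Measurable selection** [1, Theorem III.22]. A Lebesgue $\otimes$ Borel measurable subset of $T\times\mathbf R^N$ whose $t$-sections are almost all nonempty contains $(t,z(t))$ almost everywhere for some measurable $z$.

We impose two conditions on (Q), writing $F^+=\max(F,0)$.

**(H1)** For every $R>0$ there is a vector $\zeta$ such that $E\zeta\ge R\mathbf 1$ and $F^+(\cdot,\zeta)$ is summable.

**(H2)** Some trajectory has $s\ge2\cdot\mathbf 1$ and $F(t,z(t))<+\infty$ almost everywhere.

**LEMMA.** *Assume* (H1). *Let $(x,z)$ be a trajectory with slack $s$, and let $R>0$. Let $S_j\subset T$ be measurable sets, with measures tending to $0$, such that $F^+(t,z(t))$ is summable on each $T\setminus S_j$. Then there are trajectories $(x_j,z_j)$ with $J(x_j,z_j)<+\infty$ and $x_j\to x$ uniformly, and nonnegative numbers $\varepsilon_j\to0$, such that their slacks satisfy*

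$$s_j\ge s-\varepsilon_j\mathbf 1\ \text{ off }S_j,\qquad s_j\ge(R-\varepsilon_j)\mathbf 1\ \text{ on }S_j, \tag{2}$$

*and*

$$\limsup_j J(x_j,z_j)\le\int_T[ax+F^+(t,z)]\,dt. \tag{3}$$

PROOF. Since $Cx+d$ is essentially bounded, (H1) gives $\zeta$ with $Cx+E\zeta+d\ge R\mathbf 1$ and $F^+(\cdot,\zeta)$ summable. Let $z_j=\zeta$ on $S_j$ and $z_j=z$ elsewhere. The function $Bz=\dot x-Ax-c$ is summable, so $z_j$ determines a state $x_j$ with $x_j(t_0)=x(t_0)$. By Gronwall's inequality,

$$\|x_j-x\|_\infty\le e^{\|A\|_\infty(t_1-t_0)}\int_{S_j}|B\zeta-Bz|\,dt\to0.$$

Thus (2) holds with $\varepsilon_j=\|C(x_j-x)\|_\infty$. Both assertions about $J$ follow from

$$J(x_j,z_j)\le\int_Tax_j\,dt+\int_{T\setminus S_j}F^+(t,z)\,dt+\int_{S_j}F^+(t,\zeta)\,dt.\qquad\textit{Q.E.D.}$$

DEFINITIONS. Let $\Gamma$ be the set of endpoint pairs $(x(t_0),x(t_1))$ of feasible trajectories with $F(t,z(t))<+\infty$ almost everywhere. Let

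$$V(x_0,x_1)=\inf\{J(x,z):(x,z)\text{ feasible},\ x(t_0)=x_0,\ x(t_1)=x_1\}.$$

Both $\Gamma$ and $V$ are convex, and $\inf(\mathrm Q)=\inf(l+V)$.

**PROPOSITION 1.** *Under* (H1) *and* (H2), *there is a trajectory $(\bar x,\bar z)$ with slack at least $\mathbf 1$ and $J(\bar x,\bar z)<+\infty$. Moreover, $\operatorname{ri}\Gamma=\operatorname{ri}\operatorname{dom}V$.*

PROOF. The Lemma applies to every trajectory in the definition of $\Gamma$, with $R=2$ and $S_j=\{t:F(t,z(t))>j\}$. Applied to the trajectory in (H2), it gives $(\bar x,\bar z)$ for large $j$. Applied to an arbitrary one, $(x,z)$, it gives $s_j\ge-\varepsilon_j\mathbf 1$. The trajectories

$$\frac{(x_j,z_j)+\varepsilon_j(\bar x,\bar z)}{1+\varepsilon_j}$$

are therefore feasible, have $J<+\infty$, and have endpoints converging to those of $x$. Hence $\operatorname{dom}V\subset\Gamma\subset\operatorname{cl}\operatorname{dom}V$, and the relative interiors agree [9, Corollary 6.3.1]. *Q.E.D.*

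**PROPOSITION 2.** *Assume* (H1) *and* (H2). *Suppose that $p_0,p_1\in\mathbf R^n$ and $\alpha\in\mathbf R$ satisfy*

$$\Phi(x,z):=J(x,z)+p_0x(t_0)-p_1x(t_1)\ge\alpha$$

*for all feasible trajectories. Then there is a pair $(p,w)$ feasible for $(\mathrm Q^*)$, with $w$ summable, such that $p(t_0)=p_0$, $p(t_1)=p_1$ and $J_*(p,w)\le-\alpha$.*

PROOF. For $y\in L^\infty$, let $h(y)$ be the infimum of $\Phi$ over trajectories with $s\ge y$. This function is convex and nondecreasing, and $h(0)\ge\alpha$. On the unit ball it is at most $\Phi(\bar x,\bar z)<+\infty$. By (i), there is a continuous linear functional $\lambda\ge0$ on $L^\infty$ such that

$$\Phi(x,z)\ge\alpha+\lambda(y)\quad\text{for every trajectory and every }y\in L^\infty\text{ with }s\ge y. \tag{4}$$

We first represent $\lambda$ by a summable function. Let $S_j$ be measurable sets decreasing to the empty set, and apply the Lemma to $(\bar x,\bar z)$ with any $R>0$. By (2), we may take $y=(R\chi_{S_j}-\varepsilon_j)\mathbf 1$ in (4) for the trajectory $(x_j,z_j)$, where $\chi_S$ is the characteristic function of $S$. Then (3) gives

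$$\alpha+R\limsup_j\lambda(\chi_{S_j}\mathbf 1)\le\int_T[a\bar x+F^+(t,\bar z)]\,dt+p_0\bar x(t_0)-p_1\bar x(t_1).$$

The right side is finite and independent of $R$, so $\lambda(\chi_{S_j}\mathbf 1)\to0$. For each coordinate vector $e_i$, the nonnegative additive set function $S\mapsto\lambda(\chi_Se_i)$ is therefore countably additive. It vanishes on null sets, so it has a summable density $w_i\ge0$. Since simple functions are dense in $L^\infty$, we have $\lambda(y)=\int_Twy\,dt$ for all $y$.

Now solve $\dot p=-pA-wC+a$ with $p(t_1)=p_1$. Every $z\in L^\infty$ and every initial state determine a trajectory with $s\in L^\infty$. Put $y=s$ in (4) and integrate (1) to obtain

$$(p_0-p(t_0))\,x(t_0)+\int_T[F(t,z)-(pB+wE)z-pc-wd]\,dt\ge\alpha.$$

When $z$ is a constant from (H1), the integrand has a summable majorant. As $x(t_0)$ is arbitrary, it follows that $p(t_0)=p_0$. Taking the infimum over $z\in L^\infty$ by (iii) now gives $-J_*(p,w)\ge\alpha$. *Q.E.D.*

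**THEOREM 2.** *Assume* (H1), (H2) *and $\operatorname{ri}\operatorname{dom}l\cap\operatorname{ri}\Gamma\ne\emptyset$. Then $+\infty>\inf(\mathrm Q)=-\inf(\mathrm Q^*)$. If this value is finite, $(\mathrm Q^*)$ has an optimal solution with $w$ summable.*

PROOF. By Proposition 1, the sets $\operatorname{ri}\operatorname{dom}l$ and $\operatorname{ri}\operatorname{dom}V$ have a common point. Thus $\mu:=\inf(\mathrm Q)=\inf(l+V)<+\infty$. If $\mu=-\infty$, Theorem 1 finishes the proof.

Otherwise $V$ is finite at the common point, and hence proper [9, Theorem 7.2]. By (ii), with $\eta=(p_0,-p_1)$, there are $p_0,p_1$ such that $m(p_0,p_1)$ is finite and

$$V(x_0,x_1)+p_0x_0-p_1x_1\ge\mu+m(p_0,p_1)\qquad\text{for all }x_0,x_1.$$

Proposition 2 gives a feasible $(p,w)$ with endpoints $p_0,p_1$, with $w$ summable, and with $m(p_0,p_1)+J_*(p,w)\le-\mu$. By Theorem 1, equality holds and $(p,w)$ is optimal. *Q.E.D.*

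We return to the data of (P) and (D). Murray's assumptions and attainable sets are as follows.

ASSUMPTION 1. The function $f$ is finite on $T\times\mathbf R^q_+$, and $f(t,\theta u)/\theta\to+\infty$ as $\theta\to+\infty$ whenever $t\in T$ and $0\ne u\ge0$.

ASSUMPTION 2. The entries of $E(t)$ are nonnegative and, for some $\delta>0$ independent of $t$, every row of $E(t)$ has an entry at least $\delta$.

ASSUMPTION 3. Every $\gamma\in\mathbf R^q$ admits a vector $u\ge\gamma$ for which $f(\cdot,u)$ has a summable majorant.

ASSUMPTION 4. Every $\rho\in\mathbf R^q$ admits a vector $u^*\ge\rho$ for which $f^*(\cdot,u^*)$ has a summable majorant.

DEFINITIONS. Put $C_l=\operatorname{dom}l$, $C_m=\operatorname{dom}m$, and

$$L(t,x,v)=\inf\{ax+f(t,u):v=Ax+Bu+c,\ Cx+Eu+d\ge0,\ u\ge0\},$$

$$M(t,p,r)=\sup_{x,v}\{rx+pv-L(t,x,v)\}.$$

The *weakly attainable set* $C_L$ consists of the endpoint pairs of absolutely continuous arcs with $L(t,x(t),\dot x(t))<+\infty$ almost everywhere. The set $C_M$ is defined from $M$ in the same way.

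**PROPOSITION 3.** *Under Assumptions 1 and 2, $C_L$ is the set of endpoint pairs of solutions of the constraints of* (P) *with $f(t,u(t))<+\infty$ almost everywhere. The same holds for $C_M$, with* (D) *and $f^*(t,u^*(t))$.*

PROOF. The first assertion follows from (iv). So does the second, once we check for fixed $t$ that $M(t,p,r)<+\infty$ exactly when there are $w,u^*$ with

$$r=-pA-wC+a,\qquad w\ge0,\qquad u^*\ge pB+wE,\qquad f^*(t,u^*)<+\infty. \tag{5}$$

By definition, $M(t,p,r)$ is the supremum of

$$g(x,u)=(r+pA-a)x+pBu+pc-f(t,u)$$

subject to $(Cx+Eu+d,\,u)\ge0$. If (5) holds, then $g\le pc+wd+f^*(t,u^*)$ on this set.

Conversely, suppose that $M(t,p,r)<+\infty$. The convex nondecreasing function $y\mapsto\inf\{-g(x,u):(Cx+Eu+d,\,u)\ge y\}$ is bounded above near $0$, as we see by taking $x=0$ and $u$ a large multiple of $\mathbf 1$. So (i) gives $w,\nu\ge0$ such that

$$g(x,u)+w(Cx+Eu+d)+\nu u\le M(t,p,r)\qquad\text{for all }x,u.$$

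The coefficient of $x$ must vanish, and the supremum over $u$ gives (5) with $u^*=pB+wE+\nu$. *Q.E.D.*

We can now prove the main theorem.

**THEOREM 3** (Murray). *Let Assumptions 1–4 hold.*

(a) *If $\operatorname{ri}C_m\cap\operatorname{ri}C_M\ne\emptyset$, then $\inf\Psi_P=-\inf\Psi_D>-\infty$, and* (P) *has an optimal solution whenever it is feasible.*

(b) *If $\operatorname{ri}C_l\cap\operatorname{ri}C_L\ne\emptyset$, then $+\infty>\inf\Psi_P=-\inf\Psi_D$, and* (D) *has an optimal solution whenever it is feasible.*

PROOF. In a problem with infimum $+\infty$, every feasible solution is optimal. Attainment therefore needs proof only when the value is finite, and it suffices to apply Theorem 2 twice.

(b) Regard (P) as (Q), with $z=u$, $F=f$ and slack $(Cx+Eu+d,\,u)$. Write the multiplier as $(w,\nu)$. The substitution $u^*=pB+wE+\nu$ turns $(\mathrm Q^*)$ into (D), and $\Gamma=C_L$ by Proposition 3.

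Condition (H1) follows from Assumptions 2 and 3 with $\gamma=R\max(1,1/\delta)\mathbf 1$. For (H2), take $x(t_0)=0$ and $u(t)=Ke^{K(t-t_0)}\mathbf 1$ with $K>0$. Since $\int_{t_0}^t|u|\,d\tau\le|\mathbf 1|e^{K(t-t_0)}$, Gronwall's inequality gives $|Cx+d|\le\kappa e^{K(t-t_0)}$ with $\kappa$ independent of $K$. Hence

$$Cx+Eu+d\ge(\delta K-\kappa)e^{K(t-t_0)}\mathbf 1.$$

For large $K$ every component of the slack is at least $2$, and $f(t,u(t))$ is finite by Assumption 1. Theorem 2 gives (b).

(a) Regard (D), after transposition, as (Q). The state is $p$, the control is $(w,u^*)$, the slack is $u^*-pB-wE$, the endpoint cost is $m$, and the linear state cost is $pc$. Take

$$F(t,w,u^*)=\begin{cases}wd+f^*(t,u^*)&\text{if }w\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

Then $\Gamma=C_M$ by Proposition 3.

Denote the state and multiplier of $(\mathrm Q^*)$ by $x$ and $u$. Its constraints are $\dot x=Ax+Bu+c$ and $u\ge0$. By biconjugation [9, Theorem 12.2], its endpoint cost is $l$ and its integrand is

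$$ax+\sup_{w\ge0,\;u^*}\{-w(Cx+Eu+d)+u^*u-f^*(t,u^*)\}=\begin{cases}ax+f(t,u)&\text{if }Cx+Eu+d\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

Thus $(\mathrm Q^*)$ is (P), with the mixed constraint enforced by an infinite cost.

Assumption 4 gives (H1) with $\zeta=(0,u^*)$. For (H2), take $w=0$ and any solution of $\dot p=-pA+a$. As $pB$ is essentially bounded, Assumption 4 supplies a constant $u^*\ge pB+2\cdot\mathbf 1$ with $f^*(t,u^*)<+\infty$ almost everywhere. Theorem 2 gives (a). *Q.E.D.*

The proof also shows which assumptions each half uses.

**COROLLARY.** *Suppose that $f$ is finite on $T\times\mathbf R^q_+$ and that Assumption 2 holds. Then statement* (a) *of Theorem 3 holds under Assumption 4, and statement* (b) *holds under Assumption 3. When the common value is finite, the optimal control $u$ in* (a), *or $(w,u^*)$ in* (b), *can be chosen summable.*

PROOF. Only the finiteness part of Assumption 1 was used. Assumption 3 entered only in (b), and Assumption 4 only in (a). The multipliers $u$ and $(w,\nu)$ supplied by Theorem 2 are summable, and hence so is $u^*=pB+wE+\nu$. *Q.E.D.*
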